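# Infinite-width limits of neural networks with correlated Gaussian weights via second-order Poincaré inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative central limit theorems (QCLTs) for wide neural networks (NNs) usually exploit the independence of the layers. Second-order Poincaré inequalities only need the weights to be jointly Gaussian, which raises the question of what a wide Gaussian NN converges to when independence is dropped. We answer it for NNs with $L$ hidden layers of width $n$, a smooth activation, and any covariance matrix of bounded operator norm. The distance of the output from a Gaussian law is at most of order $n^{-1/2}$ plus the largest mean influence of a single neuron, and both terms are sharp. Shallow NNs are therefore always asymptotically Gaussian. Deep NNs are not, and we determine all their limits: these are exactly the outputs of networks of depth $\lfloor L/2\rfloor$ with countably many neurons, deterministic weights of bounded operator norm, and Gaussian biases. For the hyperbolic tangent and at least two inputs, the set of limits grows strictly at every second layer.

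## 1. Introduction

Fix integers $d,p,L,n\ge1$, distinct inputs $x_1,\dots,x_p\in\mathbb R^d$, and an activation $\tau:\mathbb R\to\mathbb R$, applied to vectors entrywise. The fully-connected NN with $L$ hidden layers of width $n$ is

$$
f^{(1)}(x)=W^{(0)}x+b^{(0)},\qquad f^{(l+1)}(x)=\frac1{\sqrt n}W^{(l)}\tau\big(f^{(l)}(x)\big)+b^{(l)},\quad l=1,\dots,L. \tag{1}
$$

Here $W^{(0)}$ is $n\times d$, the matrices $W^{(1)},\dots,W^{(L-1)}$ are $n\times n$, and $W^{(L)}=w^T$ is a row vector. We collect all weights and biases in a vector $\theta$, and call $F=(f^{(L+1)}(x_i))_{i\le p}$ the output.

With independent centred Gaussian parameters, $F$ is asymptotically Gaussian (Neal, 1996; Matthews et al., 2018). Basteri and Trevisan (2024) proved a QCLT with rate $n^{-1/2}$, and Favaro et al. (2025) and Trevisan (2023) reached the optimal rate $n^{-1}$. Celli (2026) and Giovagnini et al. (2026) treat independent non-Gaussian weights. Bordino, Favaro and Fortini (2024) proposed to regard $F$ simply as a smooth function of a Gaussian vector, and to apply the second-order Poincaré inequality of Vidotto (2020). They obtained the rates $n^{-1/2}$ for $L=1$ and $n^{-1/4}$ for $L=2$, and interpreted the loss as the price of a general method.

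Every Gaussian vector is an affine image of a standard one, so their viewpoint has no need for independence. This suggests a question: *what are the infinite-width limits of (1) when $\theta$ is Gaussian with an arbitrary bounded covariance?*

Earlier work on dependent weights concerns specific structures. Tsuchida et al. (2019), Garriga-Alonso and van der Wilk (2021) and Nait Saada et al. (2024) allow certain dependencies within a layer. Lee et al. (2023) obtain mixtures of Gaussian processes from random per-neuron variances, and Agrawal et al. (2020) obtain deep Gaussian processes by keeping some layers narrow. Tensor programs allow i.i.d. matrices to be shared and transposed (Yang, 2020). For these, see Agazzi et al. (2026) for rates under weight sharing and Wen et al. (2026) for Gaussian fluctuations. We know of no result for a general covariance.

### 1.1 Our contributions

We work under two assumptions.

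**(A)** $\tau\in C^2(\mathbb R)$, and $\tau'$ and $\tau''$ are bounded.

**(G)** $\theta$ is Gaussian, with $\|\operatorname{Cov}\theta\|\le\kappa$, $\;|\mathbb E\theta|^2\le\kappa n$, and $\mathbb EW^{(l)}=0$ for $l=1,\dots,L$.

Here $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm. Assumption (G) allows correlations within and across layers, and imposes no symmetry. Let $\iota$ be the largest absolute value of the expected derivative of an output with respect to a single hidden activation. For $p=1$ and $N$ Gaussian with the mean and variance of $F$, we prove

$$
d_{TV}(F,N)\le \frac{C}{\operatorname{Var}F}\big(\iota+n^{-1/2}\big), \tag{2}
$$

together with a Wasserstein version for $p\ge1$. For i.i.d. weights $\iota=0$. Thus a second-order Poincaré inequality does recover the rate $n^{-1/2}$ at every depth.

Our main result describes what happens when $\iota$ does not vanish. Let $\mathcal L_L$ be the set of all infinite-width limit laws of $F-\mathbb EF$. Let $\mathcal S_k$ be the set of output laws of *skeletons* of depth $k$, which are countable networks with deterministic weights and Gaussian biases. Under a mild further condition on $\tau$, we show

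$$
\mathcal L_L=\mathcal S_{\lfloor L/2\rfloor}. \tag{3}
$$

For $\tau=\tanh$ and $p\ge2$ we deduce $\mathcal L_1\subsetneq\mathcal L_2=\mathcal L_3\subsetneq\mathcal L_4=\mathcal L_5\subsetneq\cdots$.

Several ideas come from elsewhere. Liu et al. (2020) observed that the Hessian of a NN is governed by the largest entry of the back-propagated vectors. The correction in Theorem 4 is analogous to the Onsager term of approximate message passing (Bolthausen, 2014; Bayati and Montanari, 2011). Bandeira et al. (2023) use the norm of the covariance of the entries to control general Gaussian matrices. Separating a few influential variables from a Gaussian remainder is a known strategy for polynomials (De and Servedio, 2014; Herry et al., 2024). Reading depth from complex singularities is due to Fefferman (1994).

### 1.2 Organization of the paper

Section 2 recalls the inequality that we use. Section 3 contains the QCLTs, Section 4 classifies the limits, and Section 5 discusses what remains open. Proofs are in the appendices.

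## 2. Preliminaries on second-order Poincaré inequalities

We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The total variation and $1$-Wasserstein distances are $d_{TV}$ and $d_{W_1}$. Constants $C$ depend only on $\kappa$, $L$, $\tau$ and the inputs, unless stated otherwise.

Let $X,X'$ be independent standard Gaussian vectors, and put $X_t=tX+\sqrt{1-t^2}X'$. For a $C^1$ function $Y$ of $X$ with polynomially bounded gradient, the Gaussian Poincaré inequality and its $L^q$ version (Pisier, 1986) give

$$
\|Y-\mathbb EY\|_q\le C_q\,\big\||\nabla Y|\big\|_q,\qquad q\ge2,\quad C_2=1, \tag{4}
$$

where $C_q$ depends only on $q$.

Let $T=(T_1,\dots,T_m)$ be a $C^2$ function of $X$ with polynomially bounded first and second derivatives. Define

$$
\Delta(T)=\sup_{0\le t\le1}\max_{i,j}\Big(\mathbb E\big|\nabla^2T_i(X)\,\nabla T_j(X_t)\big|^2\Big)^{1/2}.
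$$

**Theorem 1** (Chatterjee, 2009; Nourdin and Peccati, 2012). *Let $K=\operatorname{Cov}T$ and $N\sim\mathcal N(\mathbb ET,K)$. If $K$ is invertible, then*
$$d_{W_1}(T,N)\le2m^{3/2}\|K^{-1}\|\,\|K\|^{1/2}\Delta(T).$$
*If $m=1$, then $|\mathbb E\varphi(T)-\mathbb E\varphi(N)|\le\|\varphi''\|_\infty\Delta(T)$ for $\varphi\in C^2$ with bounded second derivative, and $d_{TV}(T,N)\le4\Delta(T)/K$ when $K>0$.*

The cited bounds are expressed through $\Gamma_{ij}=\int_0^1\mathbb E[\langle\nabla T_i(X),\nabla T_j(X_t)\rangle\mid X]\,dt$. They bound the three quantities above by $(\sum_{i,j}\operatorname{Var}\Gamma_{ij})^{1/2}$ times $\sqrt m\|K^{-1}\|\|K\|^{1/2}$, $\|\varphi''\|_\infty/2$ and $2/K$, respectively (Nourdin and Peccati, 2012, Chapters 5 and 6). Jensen's inequality, (4) applied to $(X,X')$, and the exchangeability of $(X,X_t)$ give $\operatorname{Var}\Gamma_{ij}\le4\Delta(T)^2$.

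Keeping the Hessian applied to the gradient, without bounding the two separately, is what will give the sharp rate.

## 3. QCLTs for correlated Gaussian NNs

A *node* is a triple $v=(i,l,j)$ consisting of an input, a layer $\ell(v)=l\le L+1$, and a unit of that layer. Let $V$ be the set of nodes, and let $o_i=(i,L+1,1)$ be the output nodes. Put $f_v=f^{(l)}_j(x_i)$ and $h_v=\tau(f_v)$. Then (1) reads

$$
f=Mh+\beta. \tag{5}
$$

The $V\times V$ matrix $M$ has the block $n^{-1/2}W^{(l)}$ from layer $l$ to layer $l+1$ of each input. The vector $\beta$ contains the first-layer preactivations and the later biases. Set

$$
D=\operatorname{diag}\big(\tau'(f_v)\big),\qquad R=(\mathrm{Id}-DM)^{-1},\qquad J=MR .
$$

The inverse exists because $DM$ is nilpotent. The entries $J_{vu}=\partial f_v/\partial h_u$ and $R_{vu}=\partial h_v/\partial h_u$ are the derivatives computed by back-propagation. Our basic estimate says that only their *expectations* matter.

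**Theorem 2.** *Assume (A) and (G). Let $T_j=\langle y_j,f\rangle+\langle c_j,h\rangle$ for $j\le m$, where $y_j,c_j\in\mathbb R^V$ are deterministic and have norm at most one. Then, for every $n\ge1$,*

$$
\Delta(T)\le C\Big(n^{-1/2}+\max_{j}\big\|\mathbb E[J]^Ty_j+\mathbb E[R]^Tc_j\big\|_\infty\Big).
$$

See Appendix B for the proof. To apply this to the output, define $\iota=\max_{i,u}|\mathbb EJ_{o_iu}|$.

**Theorem 3.** *Assume (A) and (G). Let $K=\operatorname{Cov}F$ be invertible, and let $N\sim\mathcal N(\mathbb EF,K)$. Then*
$$
d_{W_1}(F,N)\le C\|K^{-1}\|\,\|K\|^{1/2}\big(\iota+n^{-1/2}\big),
$$
*and (2) holds when $p=1$. Moreover:*

*i) if $L=1$, then $\iota=0$;*

*ii) if the law of $\theta$ is invariant under a group of relabellings of the units which is transitive on each hidden layer, then $\iota\le Cn^{-1/2}$;*

*iii) in all cases $\iota\le Cn^{-1/2}\|\operatorname{Cov}(w,\theta')\|_{HS}$, where $\theta'=(W^{(l)},b^{(l)})_{l<L}$.*

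Case ii) includes i.i.d. matrices that are tied or transposed across layers, and correlations that are invariant under a simultaneous cyclic shift of the units. The term $n^{-1/2}$ cannot be improved under (G). Indeed, for $L=d=p=1$, $x_1=1$, $\tau=\mathrm{id}$, no biases and $w=W^{(0)}$, the output is $\chi_n^2/\sqrt n$.

Whatever the value of $\iota$, a deterministic correction restores the QCLT.

**Theorem 4.** *Assume (A) and (G), and let $A=\mathbb E[J]\,\mathbb E[R]^{-1}$. Then $\|A\|\le C$, and $A_{vu}=0$ unless $\ell(v)\ge\ell(u)+2$. Every vector $T$ formed by coordinates of $f-A\tau(f)$ satisfies $\Delta(T)\le Cn^{-1/2}$.*

See Appendix C for the proofs of Theorems 3 and 4. Theorem 4 presents the NN as a network with deterministic weights $A$ and approximately Gaussian biases. Each connection in $A$ skips at least one layer, which is the origin of the halving of depth in (3).

## 4. Non-Gaussian limits for deep NNs

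Arbitrarily weak correlations already destroy the Gaussian limit.

**Example 5.** Take $L=2$, $d=p=1$, $x_1=1$, $\tau=\tanh$ and no biases. Let $W^{(0)},W^{(1)},w'$ have independent standard Gaussian entries, and set
$$w_j=\rho W^{(1)}_{j1}+\sqrt{1-\rho^2}\,w_j',\qquad 0<\rho<1.$$
Each layer has i.i.d. standard entries, and the covariance of the weights has spectrum $\{1-\rho,1,1+\rho\}$.

Let $\zeta,\zeta'$ be independent standard Gaussians. Given $W^{(0)}$, the pairs $(w_j,f_j^{(2)})$ are i.i.d. Gaussian with covariance $\rho\tau(W_1^{(0)})/\sqrt n$, and the variance of $f_j^{(2)}$ tends to $s^2=\mathbb E\tau(\zeta)^2$. Gaussian integration by parts and the classical CLT give

$$
F\xrightarrow{d}\rho\,\mathbb E[\tau'(s\zeta)]\,\tanh(\zeta)+\big(\mathbb E\tau(s\zeta)^2\big)^{1/2}\zeta' .
$$

This limit is not Gaussian, by Cramér's decomposition theorem.

A variant shows that the linear dependence on $\iota$ in (2) is sharp. Taking $W^{(0)}_1$ as the output bias adds $\zeta$ to the limit. Its characteristic function at $t\neq0$ then differs from the matching Gaussian one by a nonzero multiple of $\rho\,\mathbb E[(\tanh\zeta-c\zeta)e^{it\zeta}]$, up to $O(\rho^2)$, where $c=\mathbb E[\zeta\tanh\zeta]$. The expectation is nonzero for some $t$. Hence the distance is at least of order $\rho$ for small $\rho$, while $\iota\le C\rho$ by Theorem 3 iii).

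The general limits are the following objects.

**Definition 6.** A *skeleton of depth $k\ge0$* consists of:

i) a countable set $I$, partitioned into levels $I_1,\dots,I_k$, possibly empty, and $I_{k+1}=\{1,\dots,p\}$;

ii) a Gaussian family $(Z_v)_{v\in I}$, centred on $I_{k+1}$, whose covariance is a bounded operator on $\ell^2(I)$;

iii) a deterministic bounded operator $B$ on $\ell^2(I)$, with $B_{vu}=0$ unless $v$ has a higher level than $u$.

Its values are defined level by level through
$$
U_v=Z_v+\sum_{u\in I}B_{vu}\big(\tau(U_u)-\mathbb E\tau(U_u)\big). \tag{6}
$$
Its *output* is $(U_1,\dots,U_p)$, and its *norm* is $\max(\|B\|,\|\operatorname{Cov}Z\|)$. We denote by $\mathcal S_k$ the set of laws of such outputs.

The series in (6) converge in $L^2$ by Lemma 11 below. Note that $\mathcal S_0$ is the set of centred Gaussian laws.

Let $\mathcal L_L$ be the set of weak limits of $F-\mathbb EF$ along sequences of NNs whose widths tend to infinity and which satisfy (G) with a common, arbitrary $\kappa$. Every such sequence is tight, by (11) below.

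**Theorem 7.** *Assume (A). Suppose that $\tau$ is not affine and that $\tau'$ has limits at $\pm\infty$. Then $\mathcal L_L=\mathcal S_{\lfloor L/2\rfloor}$ for every $L\ge1$.*

The two inclusions are proved in Appendices D and E. The hypotheses cover the hyperbolic tangent, the logistic function, softplus, GELU and SiLU. The proof also gives a statement that is uniform over covariances.

**Corollary 8.** *Under the hypotheses of Theorem 7, for every $\kappa$ and $\varepsilon>0$ there is $n_0$ with the following property. If (G) holds and $n\ge n_0$, then $F-\mathbb EF$ is within $\varepsilon$ in $d_{W_1}$ of the output of a skeleton of depth $\lfloor L/2\rfloor$ with at most $n_0$ nodes. The norm of this skeleton is at most a constant $C$ independent of $\varepsilon$.*

Finally, the depth $\lfloor L/2\rfloor$ in Theorem 7 cannot in general be lowered.

**Theorem 9.** *Let $\tau=\tanh$, $p\ge2$ and $k\ge1$. Let $\tau_k$ be the $k$-fold iterate of $\tau$, and let $\zeta\sim\mathcal N(0,1)$. Then the law of $(\zeta,\tau_k(\zeta),0,\dots,0)$ belongs to $\mathcal S_k\setminus\mathcal S_{k-1}$.*

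See Appendix F for the proof.

## 5. Discussion

For independent weights, conditioning gives better rates than second-order Poincaré inequalities. Under a general covariance, these inequalities give the sharp rate and identify all the limits. Two correlated random layers can act as one deterministic matrix, and Theorem 7 shows that this mechanism generates every limit law.

Several questions remain. ReLU is excluded by (A), and we have no explicit bound on $n_0$ in Corollary 8. The construction in Appendix E uses singular covariances and some deterministic parameters. Example 5 shows that non-Gaussian limits need neither, but we do not characterize the limits when the covariance is also bounded below. Lastly, Theorem 9 concerns exact membership. It would be interesting to know how large the norm of a shallower skeleton must be to approximate a deeper one.

## References

A. Agazzi, E. Mosig García and D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

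D. Agrawal, T. Papamarkou and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *J. Mach. Learn. Res.* 21, 2020.

A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

A. Basteri and D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Mach. Learn.* 113, 2024.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

A. Bordino, S. Favaro and S. Fortini. Non-asymptotic approximations of Gaussian neural networks via second-order Poincaré inequalities. *AABI*, 2024. arXiv:2304.04010.

L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

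S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. *Probab. Theory Related Fields* 191, 2025.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

A. Garriga-Alonso and M. van der Wilk. Correlated weights in infinite limits of deep convolutional neural networks. *UAI*, 2021.

F. Giovagnini, S. Kotitsas and M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

R. Herry, D. Malicet and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. Preprint, 2024.

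H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *J. Mach. Learn. Res.* 24, 2023.

C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

A. Matthews, M. Rowland, J. Hron, R. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

T. Nait Saada, A. Naderi and J. Tanner. Beyond IID weights: sparse and low-rank deep neural networks are also Gaussian processes. *ICLR*, 2024.

R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

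G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737, 2023.

R. Tsuchida, F. Roosta and M. Gallagher. Richer priors for infinitely wide multi-layer perceptrons. Preprint, 2019.

A. Vidotto. An improved second-order Poincaré inequality for functionals of Gaussian fields. *J. Theoret. Probab.* 33, 2020.

G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

## Appendix A. Gradient and Hessian of a correlated Gaussian NN

Put $\Lambda=1+\|M\|+n^{-1/2}|\beta|$. For unit vectors $a,a'$ and $l\ge1$, the variable $a^TW^{(l)}a'$ is centred Gaussian with variance at most $\kappa$. A union bound over $1/4$-nets gives
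$$\mathbb P(\|W^{(l)}\|>s)\le2\cdot9^{2n}e^{-s^2/(8\kappa)}.$$
Also, $\beta$ is Gaussian with $\mathbb E|\beta|^2\le Cn$. Hence every moment of $\Lambda$ is bounded uniformly in $n$.

We write $Y\preceq Y'$ if $Y\le C\Lambda^CY'$ pointwise. Let $Q=(\mathrm{Id}-MD)^{-1}$. Each of $Q,R,J$ is a sum of at most $L+1$ products of $M$ and $D$, of bounded length, and so has norm $\preceq1$. Going through the layers in (5) gives $|h|\preceq\sqrt n$.

Write $\theta=\mathbb E\theta+(\operatorname{Cov}\theta)^{1/2}X$, and let $\partial_z$ be the derivative in $X$ along $z$. Both $M$ and $\beta$ are affine in $X$, with $\|\partial_zM\|\le Cn^{-1/2}|z|$ and $|\partial_z\beta|\le C|z|$. Define a matrix $P$ by
$$Pz=(\partial_zM)h+\partial_z\beta.$$
Differentiating (5) gives $\partial_zf=QPz$. It follows that $(\partial_zD)_{vv}=\tau''(f_v)(QPz)_v$ and $(\partial_zP)z'=(\partial_{z'}M)DQPz$. Therefore, for $|z|=1$,

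$$
\|P\|\preceq1,\qquad\|\partial_zD\|_{HS}\preceq1,\qquad\|\partial_zM\|+\|\partial_zP\|\preceq n^{-1/2}. \tag{7}
$$

These estimates are deterministic, and hold equally for derivatives in $\theta$.

Let $T=\langle y,f\rangle+\langle c,h\rangle$ with $|y|,|c|\le1$, and set
$$g=Q^T(y+Dc),\qquad r=J^Ty+R^Tc.$$
Then $|g|,|r|\preceq1$ and $\nabla T=P^Tg$. The pair $(g,r)$ solves the back-propagation equations $g=y+Dr$ and $r=c+M^Tg$. Differentiating them yields

$$
\partial_zr=R^T(\partial_zM)^Tg+J^T(\partial_zD)r, \tag{8}
$$

$$
\nabla^2T\,z=(\partial_zP)^Tg+P^TQ^T\big[D(\partial_zM)^Tg+(\partial_zD)r\big]. \tag{9}
$$

By (7) and (9), for every $z$,

$$
|\nabla^2T\,z|^2\preceq\frac{|z|^2}n+\sum_vr_v^2\,(QPz)_v^2 . \tag{10}
$$

Finally, $|\nabla T|\preceq1$. By (4) and homogeneity, all deterministic $y,c$ satisfy

$$
\big\|\langle y,f-\mathbb Ef\rangle+\langle c,h-\mathbb Eh\rangle\big\|_q\le C_q(|y|+|c|). \tag{11}
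$$

## Appendix B. Proof of Theorem 2

Fix $t\in[0,1]$, and let a tilde denote evaluation at $X_t$. We now differentiate in $(X,X')$, and replace $\Lambda$ by $\Lambda+\tilde\Lambda$ in the definition of $\preceq$. No constant below depends on $t$.

Call $M$, $\tilde M^T$ and $\Theta=P\tilde P^T$ *slow letters*, and call $D$ and $\tilde D$ *diagonal letters*. All letters have norm $\preceq1$. By (7), the derivative along a unit vector of a slow letter has operator norm $\preceq n^{-1/2}$. That of a diagonal letter has Hilbert–Schmidt norm $\preceq1$.

**Lemma 10.** *Let $H=H_1\cdots H_k$ be a product of letters, and let $y$ be deterministic with $|y|\le1$. Then $\sum_v\|(Hy)_v\|_q^2\le C_{k,q}$ for all $q\ge2$.*

*Proof.* We use induction on $k$, for all $q$ simultaneously. The case $k=0$ is trivial. Write $H_{<j}$ and $H_{>j}$ for the products to the left and right of $H_j$. By the Leibniz rule,
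$$\partial_z(Hy)_v=\sum_j\big(H_{<j}(\partial_zH_j)H_{>j}y\big)_v.$$
For $|z|=1$, a slow letter contributes $\preceq n^{-1/2}$. For a diagonal letter we apply Cauchy–Schwarz to the sum over its entries. Thus

$$
|\nabla(Hy)_v|^2\preceq\frac1n+\sum_j\sum_u(H_{<j})_{vu}^2\,(H_{>j}y)_u^2 .
$$

Apply (4), then Minkowski's inequality in $L^{q/2}$, and then Hölder's inequality with three factors, one of which is the power of $\Lambda+\tilde\Lambda$. This gives

$$
\|(Hy)_v\|_q^2\le2\big(\mathbb E(Hy)_v\big)^2+\frac{C_{k,q}}n+C_{k,q}\sum_{j,u}\|(H_{<j})_{vu}\|_{3q}^2\,\|(H_{>j}y)_u\|_{3q}^2 .
$$

Now sum over $v$. The first term contributes at most $2\mathbb E|Hy|^2$, which is bounded. The second contributes a bounded amount because $|V|\le p(L+1)n$. In the third, the sum over $v$ is bounded uniformly in $u$, by the induction hypothesis for $H_{<j}$ and the basis vector $e_u$. The remaining sum over $u$ is bounded by the hypothesis for $H_{>j}$. ∎

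Let $r$ be associated with one of the $T_j$, and put $\eta=\|\mathbb Er\|_\infty+n^{-1/2}$. We claim that

$$
\max_u\|r_u\|_q\le C_q\,\eta\qquad\text{for all }q\ge2. \tag{12}
$$

By (7) and (8), $|\nabla r_u|^2\preceq n^{-1}+\sum_vJ_{vu}^2r_v^2$. Here $J_{vu}=0$ unless $\ell(v)>\ell(u)$, and $\sum_v\|J_{vu}\|_{3q}^2\le C_q$ by Lemma 10. Arguing as in that lemma, we find

$$
\|r_u\|_q^2\le C_q\Big(\eta^2+\max_{v:\,\ell(v)>\ell(u)}\|r_v\|_{3q}^2\Big).
$$

The maximum is absent for $\ell(u)=L+1$. Downward induction on the layer proves (12).

Let $T'=\langle y',f\rangle+\langle c',h\rangle$ be any of the $T_j$, and take $z=\nabla T'(X_t)$ in (10). Then $|z|\preceq1$, and
$$QPz=Q\Theta\tilde Q^T(y'+\tilde Dc').$$
This is a sum of boundedly many vectors to which Lemma 10 applies. By Hölder's inequality and (12),

$$
\mathbb E\big|\nabla^2T(X)\nabla T'(X_t)\big|^2\le\frac Cn+C\sum_v\|r_v\|_6^2\,\|(QPz)_v\|_6^2\le C\eta^2 .
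$$

Since $\mathbb Er=\mathbb E[J]^Ty+\mathbb E[R]^Tc$, the theorem follows. ∎

## Appendix C. Proofs of Theorems 3 and 4

**Theorem 3.** The bounds on the distances follow from Theorems 1 and 2 with $y_i=e_{o_i}$ and $c_i=0$.

If $\ell(v)=\ell(u)+1$, then $J_{vu}=M_{vu}$ is centred. Hence

$$
\mathbb EJ_{vu}=0\quad\text{unless }\ell(v)\ge\ell(u)+2, \tag{13}
$$

which proves i). In case ii), $\mathbb EJ_{o_i,(i',l,j)}$ does not depend on $j$. The rows of $\mathbb EJ$ have norm at most $C$, so these entries are at most $Cn^{-1/2}$.

For iii), let $v_j=(i,L,j)$. Then $J_{o_iu}=n^{-1/2}\sum_jw_jR_{v_ju}$, and $R_{v_ju}$ is a function of $\theta'$. Gaussian integration by parts and Cauchy–Schwarz give

$$
|\mathbb EJ_{o_iu}|\le n^{-1/2}\|\operatorname{Cov}(w,\theta')\|_{HS}\Big(\sum_v\mathbb E|\nabla_\theta R_{vu}|^2\Big)^{1/2}.
$$

From $\partial R=R(\partial D)J+RD(\partial M)R$ and (7) we get $|\nabla_\theta R_{vu}|^2\preceq n^{-1}+\sum_aR_{va}^2J_{au}^2$. The sum of these bounds over $v$ is $\preceq1$, which proves iii). ∎

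**Theorem 4.** The matrix $\mathrm{Id}-\mathbb ER$ strictly raises the layer. Thus $\mathbb E[R]^{-1}=\sum_{j=0}^L(\mathrm{Id}-\mathbb ER)^j$ has bounded norm and does not lower the layer. Together with (13), this proves the assertions on $A$.

The coordinate $(f-Ah)_v$ corresponds to $y=e_v$ and $c=-A^Te_v$, for which $\mathbb E[J]^Ty+\mathbb E[R]^Tc=0$. Theorem 2 applies after division by $1+\|A\|$. ∎

## Appendix D. Proof of Theorem 7: every limit is a skeleton

**Lemma 11.** *The series (6) converge in $L^2$. For a finite set $S$ with $I_{k+1}\subset S\subset I$, let $U^S$ be the values of the skeleton restricted to $S$. Then $U_v^S\to U_v$ in $L^2$ as $S\uparrow I$.*

*Proof.* With the centring constants held fixed, the map $(Z_v)_{v\in S}\mapsto U^S$ is Lipschitz with a constant independent of $S$. By (4),
$$\operatorname{Var}\sum_{u\in S}c_u\tau(U_u^S)\le C'|c|^2,$$
with $C'$ independent of $S$.

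Suppose the lemma holds below a given level. The variance bound then passes to the limit for $c$ finitely supported on the lower levels. The rows of $B$ are in $\ell^2$, so at the given level the series converge in $L^2$, and their tails are small uniformly in $S$. Termwise convergence completes the induction. ∎

Consider NNs satisfying (G), with widths $n\to\infty$, such that $F-\mathbb EF$ converges in law to $\nu$. We show that $\nu\in\mathcal S_{\lfloor L/2\rfloor}$.

**Step 1: selecting countably many nodes.** Put $\omega_n(v,u)=|\mathbb EJ_{vu}|+|\mathbb ER_{vu}|$, so that $\sum_u\omega_n(v,u)^2\le C$. For each $v$, list the nodes in decreasing order of $\omega_n(v,\cdot)$, and call the $j$-th one the $j$-th child of $v$. Continue the list arbitrarily for $j>|V|$. Outside the first $j$ children of $v$, we have $\omega_n(v,\cdot)\le Cj^{-1/2}$.

A finite string $a=(i,j_1,\dots,j_s)$ designates a node $\pi_n(a)$: start at $o_i$ and pass to the $j_1$-th child, then to its $j_2$-th child, and so on. There are countably many strings. By (11) and diagonal extraction, we may assume the following for all strings $a,a'$:

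- the layer of $\pi_n(a)$ is eventually constant;
- the equality $\pi_n(a)=\pi_n(a')$ eventually holds or eventually fails;
- the entries of $\mathbb EJ$ and $\mathbb ER$ at $(\pi_n(a),\pi_n(a'))$ converge to numbers $\bar J_{aa'}$ and $\bar R_{aa'}$;
- $\mathbb Ef_{\pi_n(a)}\to\mu_a\in[-\infty,\infty]$;
- the family $(f_{\pi_n(a)}-\mathbb Ef_{\pi_n(a)})_a$ converges in finite-dimensional distributions to a family $(Y_a)_a$.

Identify strings that eventually designate the same node, and call the resulting set $I$. By construction, for each $v\in I$ and finite sets $S\uparrow I$,

$$
\lim_{S\uparrow I}\ \limsup_n\ \max_{u\notin\pi_n(S)}\omega_n(\pi_n(v),u)=0. \tag{14}
$$

All finite submatrices of $\bar J$ and $\bar R$ have norm at most $C$, so both are bounded operators on $\ell^2(I)$. As in Appendix C, the operator $B=\bar J\bar R^{-1}$ has norm at most $C$, and $B_{vu}=0$ unless $\ell(v)\ge\ell(u)+2$.

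**Step 2: the limiting activations.** The functions $s\mapsto\tau(\mathbb Ef_{\pi_n(v)}+s)-\tau(\mathbb Ef_{\pi_n(v)})$ are uniformly Lipschitz and converge locally uniformly. The limit is $\tau(\mu_v+s)-\tau(\mu_v)$ if $\mu_v$ is finite, and $\tau'(\pm\infty)s$ if $\mu_v=\pm\infty$. Hence the centred activations converge, jointly with the centred preactivations, to

$$
H_v=\begin{cases}\tau(\mu_v+Y_v)-\mathbb E\tau(\mu_v+Y_v),&\mu_v\in\mathbb R,\\ \tau'(\pm\infty)\,Y_v,&\mu_v=\pm\infty.\end{cases}
$$

By (11), moments converge as well, and $Y$ and $H$ have covariance operators of norm at most $C$. A centred family with bounded covariance defines a bounded linear map from $\ell^2(I)$ to $L^2$. Bounded operators on $\ell^2(I)$ may therefore be applied to such families, and composed. In particular,
$$Z=Y-BH$$
is well defined and has covariance of norm at most $C$.

**Step 3: $Z$ is Gaussian.** Let $y$ be finitely supported, and let $c=B^Ty$. By scaling, assume $|y|,|c|\le1$. For finite $S\subset I$, let $c^S$ be the restriction of $c$ to $S$, and set

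$$
T_n=\sum_vy_vf_{\pi_n(v)}-\sum_{u\in S}c_uh_{\pi_n(u)} .
$$

Let $r_n$ be the vector associated with $T_n$ in Appendix A. Its mean is a fixed finite combination of rows of $\mathbb EJ$ and $\mathbb ER$. By (14) and the identity $\bar J^Ty=\bar R^Tc$,

$$
\limsup_n\|\mathbb Er_n\|_\infty\le\|\bar J^Ty-\bar R^Tc^S\|_\infty=\|\bar R^T(c-c^S)\|_\infty\le C|c-c^S| .
$$

Moreover, $T_n-\mathbb ET_n$ converges in law and in variance to $T^S=\langle y,Y\rangle-\langle c^S,H\rangle$. Theorems 1 and 2, applied with sines and cosines as test functions, give

$$
\big|\mathbb Ee^{isT^S}-e^{-s^2\operatorname{Var}(T^S)/2}\big|\le Cs^2|c-c^S|,\qquad s\in\mathbb R .
$$

As $S\uparrow I$, the right-hand side vanishes and $T^S\to\langle y,Z\rangle$ in $L^2$. So $\langle y,Z\rangle$ is Gaussian. Since $y$ was arbitrary, $Z$ is a Gaussian family.

**Step 4: removing the linear nodes.** Let $\Pi$ be the projection onto the nodes with finite $\mu_v$. Let $D_\infty$ be diagonal, with entries $\tau'(\pm\infty)$ where $\mu_v=\pm\infty$ and zero elsewhere. Then $Y=Z+B\Pi H+BD_\infty Y$. Since $BD_\infty$ is nilpotent,

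$$
Y=Z'+B'H,\qquad Z'=(\mathrm{Id}-BD_\infty)^{-1}Z,\qquad B'=(\mathrm{Id}-BD_\infty)^{-1}B\Pi .
$$

The family $Z'$ is centred Gaussian, and $\|\operatorname{Cov}Z'\|,\|B'\|\le C$. Also, $B'_{vu}=0$ unless $\mu_u$ is finite and $\ell(v)\ge\ell(u)+2$, which forces $\ell(u)\le L-1$.

Keep only the outputs and the nodes with finite $\mu_u$ and $\ell(u)\le L-1$. Give the latter the level $\lceil\ell(u)/2\rceil\le\lfloor L/2\rfloor$, and give the outputs the level $\lfloor L/2\rfloor+1$. Then $B'$ strictly raises the level.

On the hidden nodes, take $U_u=\mu_u+Y_u$ with Gaussian term $\mu_u+Z'_u$. On the outputs, take $U=Y$ with Gaussian term $Z'$. These satisfy (6). Thus $\nu$ is the output law of a skeleton of depth $\lfloor L/2\rfloor$ and norm at most $C$. ∎

**Proof of Corollary 8.** Take for $C$ the constant just obtained. If the corollary fails, then for each $j$ there is a NN of width at least $j$ whose centred output is farther than $\varepsilon$ from that of every admissible skeleton with at most $j$ nodes. By (11), a subsequence converges in $d_{W_1}$. Its limit is the output of a skeleton of norm at most $C$, which by Lemma 11 is approximated by its finite restrictions. This is a contradiction. ∎

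## Appendix E. Proof of Theorem 7: every skeleton is a limit

Let $k=\lfloor L/2\rfloor$ and $\nu\in\mathcal S_k$. It suffices to find NNs satisfying (G), with a fixed $\kappa$, such that $F$ converges in law to $\nu$. Indeed, tightness and (11) then make $F$ bounded in $L^2$, so $\mathbb EF$ tends to the mean of $\nu$, which is zero.

**Step 1: normalizing the activation.** Choose $s_0$ with $\tau'(s_0)\ne0$, and put
$$\phi(s)=\frac{\tau(s_0+s)-\tau(s_0)}{\tau'(s_0)}.$$
The class $\mathcal S_k$ is the same for $\phi$ and for $\tau$.

A NN with activation $\phi$ can be rewritten with activation $\tau$. For $l\ge1$, divide $W^{(l)}$ by $\tau'(s_0)$, and subtract from $b^{(l)}$ the row sums of the new matrix multiplied by $\tau(s_0)/\sqrt n$. Then add $s_0$ to every hidden bias. This map of $\theta$ has a bounded linear part and a translation of squared norm $O(n)$, so it preserves (G) up to a change of $\kappa$.

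We may thus assume $\tau(0)=0$ and $\tau'(0)=1$. In particular, $|\tau(s)-s|\le Cs^2$.

**Step 2: reduction to finite chains.** Let $k\ge1$. We claim that $\nu$ is a weak limit of laws of outputs $Y$ of finite networks

$$
U^1=Z^1,\qquad U^{j+1}=Z^{j+1}+B^j\tau(U^j)\quad(j<k),\qquad Y=B^k\tau(U^k), \tag{15}
$$

where $Z=(Z^j)_j$ is Gaussian, and $\|B^j\|$ and $\|\operatorname{Cov}Z\|$ are bounded along the sequence.

By Lemma 11 we may take the skeleton to be finite, and absorb the centring constants into the means of $Z$. We then add nodes with identity activation. Each hidden level receives a copy of all lower-level activations, passed on with weight one. Level $k$ also receives $p$ nodes carrying the Gaussian terms of the outputs. Only consecutive levels are now connected, by matrices of norm at most $1+\|B\|$.

Replace each identity node, with preactivation $s$, by $q$ ordinary nodes with preactivation $s/\sqrt q$, and divide the outgoing weights by $\sqrt q$. This composes the matrices and the Gaussian vector with isometries and their adjoints, so the norms do not increase. Since $\sqrt q\,\tau(s/\sqrt q)\to s$ locally uniformly, the claim follows.

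By a diagonal argument, it remains to obtain each $Y$ in (15) as a limit of NNs that satisfy (G) for all large $n$. The constant $\kappa$ may depend on (15) only through the bounds on its norms.

We divide each hidden layer into $C_0$ blocks of $m=\lfloor n/C_0\rfloor$ units, where $C_0$ is large enough for the construction below and does not depend on (15). Multiplying $W^{(1)},\dots,W^{(L)}$ by the bounded factor $\sqrt{n/m}$ lets us replace $n^{-1/2}$ by $m^{-1/2}$ in (1). Unspecified parameters are zero. The arrays $\Xi^j,\zeta,\Omega^l,\xi$ below have independent standard Gaussian entries, and are independent of each other and of $Z$.

**Step 3: two random layers simulate one deterministic matrix.** Assign to $U^j$ units in layer $L-1-2(k-j)$, with biases $Z^j$. In the layer between $U^j$ and $U^{j+1}$, use a block with incoming weights $\Xi^jB^j$ and outgoing weights $(\Xi^j)^T$. Here $\Xi^j$ has $m$ rows $\Xi_1,\dots,\Xi_m$, of the same fixed dimension as $U^{j+1}$. When $B^j\tau(U^j)=y$, this block transmits

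$$
\frac1{\sqrt m}\sum_{a=1}^m\Xi_a\,\tau\Big(\frac{\langle\Xi_a,y\rangle}{\sqrt m}\Big)=\frac1m\sum_a\Xi_a\langle\Xi_a,y\rangle+O\Big(\frac{|y|^2}{m^{3/2}}\sum_a|\Xi_a|^3\Big).
$$

This converges to $y$ in probability, uniformly on bounded sets. Hence $B^k$, applied to the activations of the designated units of layer $L-1$, gives a vector $Y^{(m)}$ that tends to $Y$ in probability. It does not depend on the input.

**Step 4: recognizing the input.** A non-affine Lipschitz function is not a polynomial. For a continuous non-polynomial activation, shallow networks interpolate arbitrary data at finitely many distinct points (Pinkus, 1999, Theorem 5.1). So for each $i$ there is a finite sum

$$\psi_i(x)=\sum_\alpha\gamma_\alpha\tau(\langle a_\alpha,x\rangle+b_\alpha)\qquad\text{with }\psi_i(x_{i'})=\delta_{ii'}.$$

For each $\alpha$, fill one block of layer 1 with identical units having the deterministic parameters $(a_\alpha,b_\alpha)$. A unit of layer 2 with weight $m^{-1/2}\zeta_a\gamma_\alpha$ on every unit of block $\alpha$ receives $\zeta_a\psi_i(x)$. The linear map from $\zeta$ to these weights has norm $|\gamma|$.

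If $L=1$, then $\nu$ is the law of a centred Gaussian vector $(Z_i)_{i\le p}$. Using $Z_i$ in place of $\zeta_a$ gives the output $\sum_iZ_i\psi_i(x)$, and the proof is complete.

If $L\ge2$, fix $i$ and set $g^2=\zeta\psi_i(x)\in\mathbb R^m$. For $2\le l<L$, let $g^l$ be the preactivation of a block in layer $l$, and put $g^{l+1}=m^{-1/2}\Omega^l\tau(g^l)$. The vector $g=g^L$ can be fed to any block of layer $L$.

This vector vanishes at $x_{i'}$ for $i'\ne i$. At $x_i$, its entries are conditionally i.i.d. $\mathcal N(0,s_m^2)$. By the law of large numbers and induction on $l$, $s_m$ tends in probability to a constant $s$. We have $s>0$ because $\tau$ is continuous and not identically zero.

**Step 5: the readout.** There is $c\in\mathbb R$ with
$$\lambda=\mathbb E\tau'(c+s\zeta_1)-\tau'(c)\ne0.$$
Otherwise $\tau'$ would equal its convolution with $\mathcal N(0,js^2)$ for every $j\geq1$. That convolution has derivative $O(j^{-1/2})$, so $\tau$ would be affine.

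For each $i$, put $t_a=m^{-1/2}\xi_aY_i^{(m)}$. This signal is produced from layer $L-1$ by the weights $\xi_aB^k_{i\cdot}$. Use four blocks of layer $L$, with preactivations $c+g_a+t_a$, $\;c+g_a$, $\;c+t_a$ and $c$. Give them the output weights $\xi_a/\lambda$, with signs $+,-,-,+$. Their contribution to the output is

$$
\frac1{\lambda\sqrt m}\sum_a\xi_a\big[\tau(c+g_a+t_a)-\tau(c+g_a)-\tau(c+t_a)+\tau(c)\big].
$$

It is exactly zero at $x_{i'}$ for $i'\ne i$. At $x_i$, Taylor's formula shows that it equals

$$
\frac{Y_i^{(m)}}{\lambda m}\sum_a\xi_a^2\big[\tau'(c+g_a)-\tau'(c)\big]+O\Big(\frac{|Y_i^{(m)}|^2}{m^{3/2}}\sum_a|\xi_a|^3\Big),
$$

which tends to $Y_i$ in probability. Hence $F\to Y$ in probability.

It remains to check (G). The vector $\theta-\mathbb E\theta$ is the image of $Z-\mathbb EZ$ and the standard Gaussian arrays under a linear map. The norm of this map is bounded in terms of the $\|B^j\|$, the $\psi_i$, $\lambda$ and $C_0$, independently of $n$ and of the dimensions in (15). The matrices $W^{(l)}$ with $l\ge1$ are centred. Finally, $|\mathbb E\theta|^2\le C'n+|\mathbb EZ|^2\le2C'n$ for large $n$, where $C'$ does not depend on (15). ∎

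## Appendix F. Proof of Theorem 9

A chain of $k$ single nodes shows that the law belongs to $\mathcal S_k$. The centring constants vanish because $\tau$ is odd. To exclude $\mathcal S_{k-1}$, we follow Fefferman's (1994) idea of comparing singularities in the complex plane. For $E\subset\mathbb C$, let $E'$ be its set of accumulation points, and let $E^{(j)}$ be the $j$-th iterate of this operation, with $E^{(0)}=E$.

**Step 1: singularities created by $\tau_k$.** Consider functions $u$ that are real on $\mathbb R$ and holomorphic outside a closed countable subset of $\mathbb C\setminus\mathbb R$. The complement of such a set is connected. Hence the set $\operatorname{Sing}u$ of non-removable singularities is determined by $u|_{\mathbb R}$. The function $\tanh\circ u$ is of the same kind.

The isolated points of a closed countable set are dense in it. At an isolated point of $\operatorname{Sing}u$, the function $u$ has a pole or an essential singularity. In either case it takes a value in $i\pi(\mathbb Z+\frac12)$ in every punctured neighbourhood, by Picard's theorem in the second case. Such points are poles of $\tanh\circ u$. Therefore
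$$\operatorname{Sing}u\subset\big(\operatorname{Sing}(\tanh\circ u)\big)'.$$

If $u$ is entire and non-constant, Picard's theorem also shows that $\tanh\circ u$ has a pole. So for every non-constant $u$,

$$
\big(\operatorname{Sing}(\tau_k\circ u)\big)^{(k-1)}\supset\operatorname{Sing}(\tanh\circ u)\ne\emptyset . \tag{16}
$$

**Step 2: restricting a skeleton to a line.** Suppose that a skeleton of depth $k-1$ has outputs with $U_1\sim\mathcal N(0,1)$ and $U_2=\tau_k(U_1)$ almost surely. Write $Z=\mathbb EZ+(\operatorname{Cov}Z)^{1/2}X$, with $X$ an i.i.d. standard Gaussian sequence. By the Efron–Stein inequality, there is $j$ such that replacing $X_j$ by an independent copy $X_j'$ changes $U_1$ with positive probability.

Let $a=(\operatorname{Cov}Z)^{1/2}e_j\in\ell^2(I)$. For real $z$, define $y(z)\in\ell^2(I)$ level by level through

$$
y(z)=za+B\big[\tanh(U+y(z))-\tanh(U)\big]. \tag{17}
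$$

Subtracting the two versions of (6) shows, by induction on the level, that the resampled values are almost surely $U+y(X_j'-X_j)$.

Given $X$, the variable $X_j'-X_j$ has a positive density on $\mathbb R$. By Fubini's theorem and continuity, we can fix a realization of $X$ for which the functions $u_i(z)=U_i+y_i(z)$ satisfy $u_2=\tau_k\circ u_1$ on $\mathbb R$, with $u_1$ non-constant.

**Step 3: singularities of a skeleton.** We construct closed countable sets $\emptyset=E_0\subset E_1\subset\cdots$, disjoint from $\mathbb R$ and with $E_s'\subset E_{s-1}$. They will be such that the restriction of $y$ to the levels $1,\dots,s+1$ extends to a holomorphic $\ell^2$-valued map on $\mathbb C\setminus E_s$. For $s=0$ this restriction is linear in $z$.

Suppose $E_{s-1}$ has been constructed, and consider the coordinates of level at most $s$. A closed disc in $\mathbb C\setminus E_{s-1}$ has a compact image in $\ell^2$. So all but finitely many coordinates satisfy $|y_v|\le1$ throughout the disc.

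The function $\tanh$ is holomorphic and Lipschitz on the strip $|\operatorname{Im}z|\le1$. These coordinates of the bracket in (17) therefore form a bounded $\ell^2$-valued map with holomorphic coordinates, and such a map is holomorphic. The finitely many remaining coordinates are meromorphic, since $\cosh(U_v+y_v)$ has no zero on $\mathbb R$ and so does not vanish identically.

Thus the poles of the bracket have no accumulation point outside $E_{s-1}$. Adding them to $E_{s-1}$ defines $E_s$, and (17) extends $y$ to level $s+1$.

The outputs have level $k$, so $u_1$ and $u_2$ are holomorphic outside $E_{k-1}$. Since $E_{k-1}^{(k-1)}\subset E_0=\emptyset$, we get $(\operatorname{Sing}u_2)^{(k-1)}=\emptyset$. This contradicts (16) applied to $u_1$. ∎
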